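# Identifying the multifractional function from local self-similarity alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study processes about which a single fact is known: rescaled by a factor $h$ around any time $t$, they can be coupled with a fractional Brownian motion of index $\alpha(t)\in[a,b]$ with a quadratic mean error at most $Lh^\eta$. Here $0<a<b<1$ and $0<\eta<1$. No integral representation, smoothness of the covariance or decay of correlations is assumed. From $N$ equally spaced values of one path, the minimax mean square error for $\alpha(t)$ at an interior point has exact order $N^{-2\eta/(2\eta+1+2b)}$. For centred Gaussian processes the order is $N^{-2\eta/(2\eta+\max(1,2b))}$, exactly if $b\ge 1/2$ and up to a logarithmic factor if $b<1/2$. The localized quadratic variation estimator attains both rates with the same bandwidth.

Key words: local self-similarity, identification, multifractional function, minimax rate.

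AMS classification (2020): 60G15, 60G22, 62G05, 62C20.

# 1 Introduction

A process is called multifractional when it resembles, near each time $t$, a fractional Brownian motion whose index $\alpha(t)$ depends on $t$. The first examples are due to Peltier and Lévy Véhel (1995) and Benassi *et al.* (1997). Benassi *et al.* (1998) introduced a larger family of Gaussian examples, showed that their rescaled increments converge in distribution to a fractional Brownian motion, and identified $\alpha(t)$ by localizing the generalized quadratic variations of Istas and Lang (1997). Their identification proof does not use this local scaling, however. It uses a harmonizable representation whose kernel is smooth enough to make distant increments almost uncorrelated.

Later results also require more than local scaling. Coeurjolly (2005) studies multifractional Brownian motion, for which Shen and Hsing (2020) develop a minimax theory. Lacaux (2004) treats a non-Gaussian harmonizable model. Mies and Wilkens (2025) obtain the usual nonparametric mean square error $N^{-2\eta/(2\eta+1)}$ for an Itô-type model with an $\eta$-Hölder index. The closest work is Bardet and Surgailis (2013). They consider general Gaussian processes, but add to an expansion of the local variance a separate assumption on the decay of correlations. As far as we know, the accuracy allowed by local scaling itself has not been determined.

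In this paper we assume only that the rescaled process converges to a fractional Brownian motion at speed $h^\eta$, uniformly in $t$, in a quadratic mean transportation distance, with $0<\eta<1$. This forces $\alpha$ to be $\eta$-Hölder. When $\alpha$ ranges over $[a,b]\subset(0,1)$, the minimax mean square error is of order

$$N^{-\frac{2\eta}{2\eta+1+2b}}\ \text{ for arbitrary processes},\qquad N^{-\frac{2\eta}{2\eta+\max(1,2b)}}\ \text{ for centred Gaussian processes},$$

except that for $b<1/2$ our Gaussian upper and lower bounds differ by a logarithmic factor. Thus, for Gaussian processes with index at most $1/2$, the usual nonparametric rate follows from local scaling with no further assumption. This fails above $1/2$, and it fails at every index without Gaussianity. Both failures occur already for constant $\alpha$. The upper bounds are attained by the estimator of Benassi *et al.* (1998), which is also asymptotically normal on suitably smaller windows. A particular model may of course allow a better rate than the whole class does.

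The Gaussian upper bound comes from using the local scaling on windows of all sizes at once, in the manner of real interpolation (Bergh and Löfström (1976)). For the two new lower bounds we modify a multiscale expansion of fractional Brownian motion, similar to those of Meyer *et al.* (1999). Part of its coefficients are replaced by sequences that are exactly white on every window of a given length but carry little information on their own scale. Sequences with limited independence are a classical source of counterexamples; see Bradley and Pruss (2009).

Section 2 defines the processes. Section 3 states the results and studies the estimator. Section 4 proves the lower bounds.

# 2 Locally fractional processes and local scaling

Fix $0<a<b<1$, $0<\eta<1$ and $L>0$. We write $B_\beta$ for a fractional Brownian motion with $\mathbb E B_\beta(u)^2=|u|^{2\beta}$, $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$, and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line and depend only on $a,b,\eta,L$.

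**Definition 1** *A real process $(X(t))_{t\in[0,1]}$ with continuous paths is locally fractional if there are deterministic functions $\alpha:[0,1]\to[a,b]$ and $\sigma:[0,1]\to(0,\infty)$ for which the following holds.*

**A 1** *Local scaling. For every $t\in[0,1]$ and $h\in(0,1]$ there is a copy $B$ of $B_{\alpha(t)}$, on the probability space of $X$ or on an extension of it, such that*

$$\left\|\frac{X(t+hu)-X(t)}{\sigma(t)h^{\alpha(t)}}-B(u)\right\|_2\le Lh^\eta\qquad\text{for all }|u|\le1\text{ with }t+hu\in[0,1].\tag{1}$$

*The class of these processes is denoted by $\mathcal L$, and the class of its centred Gaussian members by $\mathcal G$.*

The copy $B$ need only be defined for the values of $u$ in (1), and it may depend on $t$ and $h$. Thus A1 concerns only the law of $X$. It is a quantitative form of the convergence of finite-dimensional distributions in Proposition 2 of Benassi *et al.* (1998).

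The processes of that paper can be written

$$X(t)=\int(e^{it\lambda}-1)\,k(t,\lambda)\,W(d\lambda),\qquad k(t,\lambda)=\frac{m(t)+r(t,\lambda)}{|\lambda|^{1/2+\alpha(t)}},$$

where $\alpha$ and $m$ are $C^1$ and $m$ does not vanish. Suppose that $r$ and $\partial_tr$ are bounded, that $r=O(|\lambda|^{-\eta})$ and that $b+\eta<1$. Then

$$X(s)-X(t)=\int(e^{is\lambda}-e^{it\lambda})\,k(t,\lambda)\,W(d\lambda)+O_{L^2}(|s-t|).$$

In the integral, $m(t)$ contributes a multiple of a fractional Brownian motion and $r$ contributes $O_{L^2}(|s-t|^{\alpha(t)+\eta})$. So A1 holds for some $L$. It still holds after adding any continuous process, Gaussian or not and dependent on $X$ or not, whose increments are $O_{L^2}(|s-t|^{b+\eta})$.

No regularity of $\alpha$ or $\sigma$ is assumed, because A1 provides it.

**Proposition 1** *Let $X\in\mathcal L$ and $g_h(t)=\log(\sigma(t)h^{\alpha(t)})$. If $d=|s-t|>0$ and $Ld^\eta\le1/2$, then for all $h>0$*

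$$|\alpha(s)-\alpha(t)|\le Cd^\eta,\qquad|g_h(s)-g_h(t)|\le Cd^\eta\,(1+|\log(h/d)|).$$

*Proof of Proposition 1*

By (1) with $h=d$ and $u=\pm1$, the number $\log\|X(s)-X(t)\|_2$ is within $2Ld^\eta$ of both $g_d(t)$ and $g_d(s)$. Hence $|g_d(s)-g_d(t)|\le4Ld^\eta$. Passing through the midpoint of $s$ and $t$ gives $|g_{d/2}(s)-g_{d/2}(t)|\le8Ld^\eta$. Both claims follow, since $g_h(s)-g_h(t)$ is affine in $\log h$ with slope $\alpha(s)-\alpha(t)$. $\square$

**Remark 1** If A1 held with $\eta\ge1$, cutting $[s,t]$ into $m$ equal parts would show that $g_{d/m}(s)-g_{d/m}(t)$ stays bounded as $m\to\infty$, so $\alpha$ would be constant. This is why we take $\eta<1$.

# 3 Identification result

Fix $t\in(0,1)$. We observe $X(p/N)$, $p=0,\dots,N$, with $N$ even. For $\varepsilon>0$ let $\mathcal V=\{p\in\mathbb Z:|p/N-t|\le\varepsilon\}$ and $n=\#\mathcal V$. For $i=1,2$ put

$$\Delta_{i,p}=X\Big(\frac{p+i}N\Big)-2X\Big(\frac pN\Big)+X\Big(\frac{p-i}N\Big),\qquad V_i=\sum_{p\in\mathcal V\cap i\mathbb Z}\Delta_{i,p}^2 .$$

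The estimator of Benassi *et al.* (1998) is

$$\hat\alpha_{\varepsilon,N}(t)=\frac12\Big(\log_2\frac{V_2}{V_1}+1\Big).$$

We truncate it to $[0,1]$, and give it the value $0$ if $V_1V_2=0$. Define

$$\kappa_{\mathcal L}(\beta)=\frac{2\eta}{2\eta+1+2\beta},\qquad\kappa_{\mathcal G}(\beta)=\frac{2\eta}{2\eta+\max(1,2\beta)} .$$

The letter $\mathcal C$ stands for either $\mathcal L$ or $\mathcal G$.

**Theorem 1** *Take $\varepsilon=N^{-1/(2\eta+1)}$. For $N\ge N_0(a,b,\eta,L,t)$ and every $X\in\mathcal C$,*

$$\mathbb E\big(\hat\alpha_{\varepsilon,N}(t)-\alpha(t)\big)^2\le CN^{-\kappa_{\mathcal C}(\alpha(t))}.$$

*If $X\in\mathcal G$, then also $\hat\alpha_{\varepsilon,N}(t)\to\alpha(t)$ almost surely.*

Let $\mathcal R_N(\mathcal C)=\inf_T\sup_{X\in\mathcal C}\mathbb E(T-\alpha(t))^2$, where $T$ runs over all measurable functions of the observations.

**Theorem 2** *As $N\to\infty$:*

1. *$\mathcal R_N(\mathcal L)\asymp N^{-2\eta/(2\eta+1+2b)}$.*
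2. *If $b\ge1/2$, then $\mathcal R_N(\mathcal G)\asymp N^{-\eta/(\eta+b)}$.*
3. *If $b<1/2$, then $c\,(N\log^2N)^{-2\eta/(2\eta+1)}\le\mathcal R_N(\mathcal G)\le CN^{-2\eta/(2\eta+1)}$.*

*The lower bounds in 1 and 2 remain true if $\alpha$ and $\sigma$ are required to be constant.*

**Theorem 3** *Let $X\in\mathcal C$, and suppose that $N\varepsilon\to\infty$ and $N\varepsilon=o(N^{\kappa_{\mathcal C}(\alpha(t))})$. Then $\sqrt n\,(\hat\alpha_{\varepsilon,N}(t)-\alpha(t))$ converges in distribution to the same centred normal law as when $X=B_{\alpha(t)}$.*

The bandwidth in Theorem 1 requires no knowledge of $\alpha(t)$, nor of whether $X$ is Gaussian. One may think of $N^{\kappa_{\mathcal C}}$ as the number of increments that local scaling guarantees to be effectively independent.

In the rest of this section $X\in\mathcal C$, $N$ is large, $N\varepsilon\to\infty$ and $\varepsilon\le N^{-1/(2\eta+1)}$. This covers Theorems 1 and 3. Write $\kappa=\kappa_{\mathcal C}(\alpha(t))$, and note that $2\eta/\kappa\ge1+2\eta$. Let $v(s)=\sigma(s)N^{-\alpha(s)}$. The estimator is scale invariant, so for each $N$ we may assume $v(t)=1$. Proposition 1 then gives

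$$1/2\le v(s)\le2\quad\text{and}\quad N^{|\alpha(s)-\alpha(t)|}\le2\qquad\text{for }|s-t|\le\varepsilon.\tag{2}$$

Put $e(k)=k^{2\alpha(t)+2\eta}N^{-2\eta}$. By the definition of $\kappa$, for $k\ge1$,

$$k\,e(k)=(k/N^\kappa)^{2\eta/\kappa}\ \text{ if }\mathcal C=\mathcal L,\qquad e(k)\le(k/N^\kappa)^{2\eta/\kappa}\ \text{ if }\mathcal C=\mathcal G.\tag{3}$$

A *block* is a set of consecutive integers. For a block $I\subset\mathcal V$ let $\Delta_{i,I}=(\Delta_{i,p})_{p\in I\cap i\mathbb Z}$.

**Lemma 1** *Let $I\subset\mathcal V$ be a block of size $k$, and let $s$ satisfy $|s-t|\le\varepsilon$ and $|p-Ns|\le k$ for all $p\in I$. The pair $(\Delta_{1,I},\Delta_{2,I})$ can be coupled with the corresponding second differences $(Z_{1,I},Z_{2,I})$ of $(v(s)B_{\alpha(s)}(p))_{p\in\mathbb Z}$ so that*

$$\mathbb E(\Delta_{i,p}-Z_{i,p})^2\le Ce(k).$$

*Moreover $\mathbb EZ_{i,p}^2=v(s)^2\,i^{2\alpha(s)}(4-4^{\alpha(s)})$, and the covariance matrix of $Z_{i,I}$ has operator norm at most $C$.*

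*Proof of Lemma 1*

Apply A1 at $s$ with $h=(k+2)/N$, and take the second differences of $x\mapsto\sigma(s)h^{\alpha(s)}B((x-s)/h)$ on the grid. They have the stated law, by self-similarity and stationarity of increments. Each error has norm at most $4Lv(s)(k+2)^{\alpha(s)+\eta}N^{-\eta}$, and (2) gives the bound. The variance is a direct computation. The covariances at lag $m$ are fourth differences of $|m|^{2\alpha(s)}$, up to a bounded factor. They are therefore $O((1+|m|)^{-2})$, which bounds the operator norm. $\square$

A single coupling is accurate enough for a quadratic variation when the total error $k\,e(k)$ is bounded. The next lemma shows that, for a Gaussian process, it is enough that the error per coordinate be bounded, provided it decreases fast enough on smaller blocks.

**Lemma 2** *Let $\gamma>1$, $2\le q<1+\gamma$ and $M>0$. Let $Y$ be a square integrable random vector in $\mathbb R^m$, and $\Gamma=\mathbb EYY^T$. Suppose that for every block $I\subset\{1,\dots,m\}$, of size $k$, the vector $Y_I$ can be coupled with a vector $Z_I$ such that*

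$$\|\mathbb EZ_IZ_I^T\|_{op}\le M,\qquad\mathbb E|Y_I-Z_I|^2\le Mk\,(k/m)^\gamma .$$

*Then $\operatorname{tr}\Gamma^q\le C_{\gamma,q}M^qm$.*

*Proof of Lemma 2*

Let $P_x$ be the spectral projection of $\Gamma$ on the eigenvalues larger than $x$. The sum of these eigenvalues is $T(x)=\mathbb E|P_xY|^2$, and $\operatorname{rank}P_x\le T(x)/x$. Taking $I=\{1,\dots,m\}$ gives $\operatorname{tr}\Gamma\le4Mm$. Hence $T\le4Mm$, and $T(x)=0$ for $x\ge4Mm$.

For $1\le l\le m$, cut $\{1,\dots,m\}$ into $l$ blocks of size at most $2m/l$. Realize their couplings on one space, with the $Z_I$ conditionally independent given $Y$, and concatenate the $Z_I$ into a vector $Z$. For $y\in\mathbb R^m$,

$$\|\langle y,Z\rangle\|_2\le\sum_I\sqrt M\,|y_I|\le\sqrt{lM}\,|y| .$$

Therefore

$$T(x)\le2\,\mathbb E|P_xZ|^2+2\,\mathbb E|Y-Z|^2\le\frac{2lM}x\,T(x)+2Mm\,(2/l)^\gamma .$$

At $x=4lM$ this gives $T(4lM)\le4Mm(2/l)^\gamma$. As $T$ is nonincreasing, $T(x)\le C_\gamma Mm(1+x/M)^{-\gamma}$ for all $x\ge0$. We conclude with $\operatorname{tr}\Gamma^q=(q-1)\int_0^\infty x^{q-2}T(x)\,dx$. $\square$

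**Proposition 2** *For $i=1,2$ we have $\mathbb EV_i\asymp n$, and*

$$\frac{\mathbb EV_2}{\mathbb EV_1}=2^{2\alpha(t)-1}+O(\varepsilon^\eta+1/n).\tag{4}$$

*If $I\subset\mathcal V$ is a block of size $k$ with $2\le k\le2N^\kappa$, then $\operatorname{var}|\Delta_{i,I}|\le C$. If moreover $\mathcal C=\mathcal G$, the covariance matrix $\Gamma$ of $\Delta_{i,I}$ satisfies*

$$\operatorname{tr}\Gamma^2+\operatorname{tr}\Gamma^{2+\eta}\le Ck.\tag{5}$$

*Proof of Proposition 2*

Lemma 1 with $I=\{p\}$ and $s=p/N$ gives $\mathbb E\Delta_{i,p}^2\asymp1$. With $I=\{p,p+1\}$ and $p$ even, it gives

$$\mathbb E\Delta_{2,p}^2=2^{2\alpha(p/N)-1}\,\mathbb E(\Delta_{1,p}^2+\Delta_{1,p+1}^2)+O(N^{-\eta}).$$

These pairs cover all but at most two points of $\mathcal V$. Summing and using Proposition 1 proves (4).

A nonzero centred Gaussian vector $Y$ with covariance $\Gamma$ satisfies $\operatorname{var}|Y|^2=2\operatorname{tr}\Gamma^2$, and so

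$$\operatorname{var}|Y|\le\mathbb E\big(|Y|-\sqrt{\operatorname{tr}\Gamma}\big)^2\le2\operatorname{tr}\Gamma^2/\operatorname{tr}\Gamma.\tag{6}$$

Let $\mathcal C=\mathcal L$. Lemma 1 and (6) give $\operatorname{var}|Z_{i,I}|\le C$. By (3), $\mathbb E|\Delta_{i,I}-Z_{i,I}|^2\le Ck\,e(k)\le C$. Hence $\operatorname{var}|\Delta_{i,I}|\le C$.

Let $\mathcal C=\mathcal G$, and let $m\le2N^\kappa$ be the dimension of $\Delta_{i,I}$. Any $k'$ consecutive coordinates of this vector come from a block of size at most $2k'$, and $e(2k')\le C(k'/m)^{1+2\eta}$ by (3). By Lemma 1, the hypothesis of Lemma 2 holds with $\gamma=1+2\eta$ and $M=C$. This proves (5). Since $\operatorname{tr}\Gamma\ge ck$, (6) gives the variance bound. $\square$

*Proof of Theorem 1*

Let $K=\lfloor N^\kappa\rfloor$, so that $K\le N\varepsilon\le n$. Cut $\mathcal V$ into blocks $I$ of sizes between $K$ and $2K$, and put $m_I=(\mathbb E|\Delta_{i,I}|^2)^{1/2}$. Then

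$$\mathbb E(|\Delta_{i,I}|-m_I)^2=2m_I\,(m_I-\mathbb E|\Delta_{i,I}|)\le2\operatorname{var}|\Delta_{i,I}|\le C .$$

By the triangle inequality, $(\sqrt{V_i}-\sqrt{\mathbb EV_i})^2\le\sum_I(|\Delta_{i,I}|-m_I)^2$. There are at most $n/K$ blocks, so $Q_i=(V_i/\mathbb EV_i)^{1/2}$ satisfies $\mathbb E(Q_i-1)^2\le C/K$. Moreover

$$|\hat\alpha_{\varepsilon,N}(t)-\alpha(t)|\le C\big(|Q_1-1|+|Q_2-1|+\varepsilon^\eta+1/n\big).\tag{7}$$

This follows from (4) when both $|Q_i-1|\le1/2$, and from the truncation otherwise. Since $\varepsilon^{2\eta}=1/(N\varepsilon)\le1/K$, the mean square bound follows.

If $X\in\mathcal G$, summing (5) over the blocks with Minkowski's inequality gives $\|Q_i^2-1\|_2\le CK^{-1/2}$. The variable $Q_i^2-1$ lies in the second Wiener chaos, where all $L^p$ norms are equivalent. As $K$ grows like a power of $N$, the Borel–Cantelli lemma and (7) give the almost sure convergence. $\square$

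*Proof of Theorem 3*

Apply Lemma 1 with $I=\mathcal V$ and $s=t$, and drop the index $I$. Let $\tilde\alpha$ be the estimator computed from $(Z_1,Z_2)$. The sequence $(Z_{1,2p},Z_{1,2p+1},Z_{2,2p})_p$ is stationary Gaussian with summable covariances. By the vector Breuer–Major theorem (Arcones (1994)), sums of its quadratic functions are jointly asymptotically normal. Hence $\sqrt n(\tilde\alpha-\alpha(t))$ has a centred normal limit. It remains to prove that $\hat\alpha_{\varepsilon,N}(t)-\tilde\alpha=o_{\mathbb P}(n^{-1/2})$.

If $\mathcal C=\mathcal L$, then (3) gives $\mathbb E|\Delta_i-Z_i|^2\to0$. So $|\Delta_i|/|Z_i|=1+o_{\mathbb P}(n^{-1/2})$, which suffices.

If $\mathcal C=\mathcal G$, then (3) gives $\mathbb E|\Delta_i-Z_i|^2=o(n)$. Replace the coupling by the jointly Gaussian one with the same covariances. Write $\Delta_i=A\zeta$ and $Z_i=A'\zeta$ with $\zeta$ a standard Gaussian vector, and let $\|\cdot\|_{(q)}$ denote the Schatten norms. Then $\|A-A'\|_{(2)}^2=o(n)$. By (5) and Lemma 1, $\|A\|_{(q)}^q+\|A'\|_{(q)}^q\le Cn$ for $q=4$ and $q=4+2\eta$. Hölder's inequality gives $\|A-A'\|_{(4)}^4=o(n)$, whence

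$$\operatorname{var}(|\Delta_i|^2-|Z_i|^2)=2\|A^TA-A'^TA'\|_{(2)}^2\le2\|A-A'\|_{(4)}^2\big(\|A\|_{(4)}+\|A'\|_{(4)}\big)^2=o(n).$$

Also $\mathbb EV_i\sim\mathbb E|Z_i|^2$. Therefore $V_i/\mathbb EV_i=|Z_i|^2/\mathbb E|Z_i|^2+o_{\mathbb P}(n^{-1/2})$. We conclude by (4) and its analogue for $Z$, since $\sqrt n\,\varepsilon^\eta\to0$. $\square$

# 4 Lower bounds

We use Le Cam's two-point method (Tsybakov (2009), Section 2.2 and Theorem 2.2). Suppose that the multifractional functions of $X_0,X_1\in\mathcal C$ differ by $\delta$ at $t$, and let $P_0,P_1$ be the laws of their samples. Then

$$\mathcal R_N(\mathcal C)\ge\frac{\delta^2}{16}\,e^{-\mathrm{KL}(P_1\|P_0)},\tag{8}$$

where KL is the Kullback–Leibler divergence. As usual, $X_0$ and $X_1$ may depend on $N$. For centred Gaussian laws with covariance matrices $S_0,S_1$, the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$ gives

$$\mathrm{KL}(P_1\|P_0)\le\|S_0^{-1/2}(S_1-S_0)S_0^{-1/2}\|_{HS}^2\tag{9}$$

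whenever this Hilbert–Schmidt norm is at most $1/2$. All the processes below vanish at $0$, and *the grid* means $\{1/N,\dots,1\}$.

Let $\Sigma_\beta$ be the covariance kernel of $B_\beta$, and write $S\preceq S'$ if $S'-S$ is positive semidefinite. For a symmetric kernel $R$ on $[-1,1]^2$ let

$$\|R\|_*=\inf\int\|u_z\|_{C^2}\|u_z'\|_{C^2}\,\mu(dz).$$

The infimum is over representations $R=\int u_z\otimes u'_z\,\mu(dz)$, where $\mu\ge0$ and $u_z,u_z'$ are two real $C^2$ functions on $[-1,1]$ vanishing at $0$.

**Lemma 3** *Let $\beta\in[a,b]$.*

1. *$-C\|R\|_*\Sigma_\beta\preceq R\preceq C\|R\|_*\Sigma_\beta$.*
2. *If $S\succeq x\Sigma_\beta$ with $x>0$, the restrictions to the grid satisfy $\|S^{-1/2}RS^{-1/2}\|_{HS}\le C\|R\|_*/x$.*
3. *If a centred Gaussian process $Y$ on $[-1,1]$ has covariance $\Sigma_\beta+R$ and $\|R\|_*\le c$, there is a copy $B$ of $B_\beta$ on the same space with $\sup_u\|Y(u)-B(u)\|_2\le C\|R\|_*$.*

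*Proof of Lemma 3*

For compactly supported $u\in C^2(\mathbb R)$, write $u(s)-u(0)=\int(e^{is\lambda}-1)\hat u(\lambda)\,d\lambda$. The spectral representation of $B_\beta$ and the Cauchy–Schwarz inequality give, for finite sums,

$$\Big|\sum_py_p\,(u(s_p)-u(0))\Big|^2\le C\,\Big\|\sum_py_pB_\beta(s_p)\Big\|_2^2\int|\hat u(\lambda)|^2|\lambda|^{1+2\beta}d\lambda.\tag{10}$$

A function in $C^2[-1,1]$ has an extension for which the last integral is at most $C\|u\|_{C^2}^2$. This proves 1. It also shows that $|S^{-1/2}u|\le Cx^{-1/2}\|u\|_{C^2}$ on the grid when $u(0)=0$, which proves 2.

For 3, assertion 1 provides a self-adjoint operator $T$ on the Gaussian space of $Y$ such that $\Sigma_\beta(u,u')=\mathbb E[Y(u)\,TY(u')]$ and $\|T-\mathrm{Id}\|\le C\|R\|_*$. Take $B(u)=T^{1/2}Y(u)$. $\square$

The next lemma supplies the two substitutes for white noise.

**Lemma 4** *Let $K\ge1$ be an integer and $\theta\in\{0,1/2\}$. There is a random sequence $\xi=(\xi_k)_{k\in\mathbb Z}$, centred Gaussian if $\theta=0$, with these properties.*

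1. *Any $K$ consecutive terms are independent standard normal variables.*
2. *There is an i.i.d. standard normal sequence $\zeta$ on the same space with $\|\xi_k-\zeta_k\|_2\le2K^{-\theta}$ for all $k$.*
3. *For $|x|\le1/2$, the laws satisfy $\mathrm{KL}(\sqrt{1+x}\,\xi\,\|\,\xi)\le Kx^2$.*

*Proof of Lemma 4*

Start from $\zeta$. For $\theta=0$ take $\xi_k=\zeta_{k\bmod K}$.

For $\theta=1/2$, cut $\zeta$ into consecutive vectors $\zeta^{(m)}\in\mathbb R^K$, $m\in\mathbb Z$, and set

$$\xi^{(m)}=|\zeta^{(m\bmod2)}|\;\frac{\zeta^{(m)}}{|\zeta^{(m)}|}.$$

The norms and the directions of the $\zeta^{(m)}$ are all independent. So two neighbouring vectors $\xi^{(m)}$, $\xi^{(m+1)}$ are independent and standard normal, which gives 1. By (6), $\mathbb E|\xi^{(m)}-\zeta^{(m)}|^2\le2\operatorname{var}|\zeta^{(0)}|\le4$, and 2 follows by symmetry of the coordinates. Multiplying $\xi$ by a constant changes only the two shared norms. The divergence in 3 is therefore at most that of $\mathcal N(0,(1+x)I_{2K})$ from $\mathcal N(0,I_{2K})$, which is $K(x-\log(1+x))$. $\square$

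We now split two fractional Brownian motions with nearby indices into independent pieces. One piece has almost the same law on the grid in both cases. Each of the others differs only by a scalar factor, and Lemma 4 hides these factors.

**Proposition 3** *Let $\theta\in\{0,1/2\}$, $\kappa=\eta/(b+\eta+\theta)$ and $\delta=N^{-\kappa/2}$. For large $N$ there are $X_0,X_1\in\mathcal L$, with constant $\sigma$ and constant indices $\alpha_0=b$ and $\alpha_1=b-\delta$, such that $\mathrm{KL}(P_1\|P_0)\le C$. If $\theta=0$, they belong to $\mathcal G$.*

*Proof of Proposition 3*

*Step 1: splitting the spectral densities.* For an even function $f$ put

$$\Sigma[f](s,s')=\int(e^{is\lambda}-1)(e^{-is'\lambda}-1)f(\lambda)\,d\lambda .$$

On the grid this kernel depends only on $\operatorname{Per}f=\sum_{m\in\mathbb Z}f(\cdot+2\pi Nm)$. Let

$$f_0(\lambda)=|\lambda|^{-1-2b},\qquad f_1(\lambda)=|\lambda/N|^{2\delta}f_0(\lambda),\qquad D=\operatorname{Per}(f_1-f_0).$$

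For $l=0,1$ we have $\Sigma[f_l]=\sigma_l^2\Sigma_{\alpha_l}$, with $\sigma_l\asymp1$ because $\delta\log N\to0$.

Choose a smooth even $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-3,3]$ and to $0$ outside $[-4,4]$, with $\sum_m\chi(\cdot+2\pi m)=1$. The function $\phi(\mu)=\chi(\mu)-\chi(2\mu)$ is supported in $3/2\le|\mu|\le4$. Choose a smooth even $\rho:\mathbb R\to[0,1]$, equal to $1$ on that set and supported in $1\le|\mu|\le5$.

Let $\Lambda_j=2^{-j}N$ for $0\le j\le J$, where $J$ is the last index with $\Lambda_J\ge N^{\kappa/10}$. With $\mu_m=\mu+2\pi m2^j$, define

$$d_j(\mu)=\phi(\mu)\,\Lambda_j^{1+2b}D(\Lambda_j\mu)=\phi(\mu)\sum_m|\mu_m|^{-1-2b}\big(|2^{-j}\mu_m|^{2\delta}-1\big).$$

On the support of $\phi$ we have $|\mu_m|\ge1+|m|$, and the last bracket is bounded in absolute value by $2\delta(j+\log|\mu_m|)|\mu_m|^{2\delta}$. Termwise differentiation shows that $d_j$ and each of its derivatives are $O(\delta(1+j))$, uniformly in $j$ and $N$.

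For $\nu=(j,\pm)$ set

$$\delta_j=A\delta(1+j),\qquad q_\nu=\rho\,\sqrt{c_0\pm\frac{d_j}{2\delta_j}},\qquad p_\nu(\lambda)=\Lambda_j^{-1-2b}\,q_\nu(\lambda/\Lambda_j)^2 .$$

Here $c_0$ is a small constant, and $A$ is then taken so large that $|d_j|\le c_0\delta_j$. The $q_\nu$ are even and form a bounded family in $C_c^\infty$. Each $\lambda$ lies in the support of at most six $p_\nu$, so we can fix $c_0$ such that $\sum_\nu p_\nu\le f_0/8$. By construction,

$$\sum_{j=0}^J\delta_j\,(p_{j,+}-p_{j,-})(\lambda)=D(\lambda)\big(\chi(\lambda/N)-\chi(2\lambda/\Lambda_J)\big).\tag{11}$$

Put $x_{0,\nu}=1$, $x_{1,\nu}=1\pm\delta_j$ and $g_l=f_l-\sum_\nu x_{l,\nu}p_\nu$. We have $\max_j\delta_j\to0$, and $f_1/f_0\to1$ uniformly on the supports of the $p_\nu$. Hence $g_l\ge f_l/2$ for large $N$.

Since $\operatorname{Per}(D\chi(\cdot/N))=D$, identity (11) shows that on the grid

$$\Sigma[g_1]-\Sigma[g_0]=R,\qquad\text{where }R=\Sigma[D\,\chi(2\,\cdot/\Lambda_J)].$$

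For $|\lambda|\le N$ we have $|D(\lambda)|\le C\delta(1+\log|N/\lambda|)|\lambda|^{-1-2b}$. Representing $R$ with the functions $\cos\lambda s-1$ and $\sin\lambda s$ gives

$$\|R\|_*\le C\int_{|\lambda|\le2\Lambda_J}(\lambda^2+\lambda^4)|D(\lambda)|\,d\lambda\le C\delta\,\Lambda_J^4\log N\to0 .$$

*Step 2: localizing in time.* The functions $w_\nu(y)=(4\pi)^{-1/2}\int e^{iy\mu}q_\nu(\mu)\,d\mu$ are real and bounded in the Schwartz space. Let

$$u_{\nu,k}(s)=\Lambda_j^{-b}\big(w_\nu(\Lambda_js-k/2)-w_\nu(-k/2)\big),\qquad k\in\mathbb Z.$$

Parseval's identity on $[-2\pi,2\pi]$ gives $\sum_ku_{\nu,k}\otimes u_{\nu,k}=\Sigma[p_\nu]$.

Let $K_j=\lceil A_1\Lambda_j^\kappa\rceil$, where the constant $A_1\ge4$ will be chosen in Step 3. Define $\tilde u_{\nu,k}$ like $u_{\nu,k}$, with $w_\nu$ replaced by $\tilde w_\nu(y)=w_\nu(y)\chi(64y/K_j)$, which vanishes for $|y|>K_j/16$. For every $m$, the function $w_\nu-\tilde w_\nu$ and its first two derivatives are bounded by $C_mK_j^{-m}(1+|y|)^{-2}$. Thus

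$$\sum_k\|u_{\nu,k}-\tilde u_{\nu,k}\|_{C^2}\le C_mN^3K_j^{-m},\qquad\|u_{\nu,k}\|_{C^2}+\|\tilde u_{\nu,k}\|_{C^2}\le CN^2 .$$

There are $O(\log N)$ values of $\nu$, and $K_j\ge N^{\kappa^2/10}$. So the kernels

$$R_l=\sum_{\nu,k}x_{l,\nu}\,(u_{\nu,k}\otimes u_{\nu,k}-\tilde u_{\nu,k}\otimes\tilde u_{\nu,k})$$

satisfy $\|R_l\|_*\to0$. By Lemma 3, $S_l=\Sigma[g_l]+R_l\succeq\sigma_l^2\Sigma_{\alpha_l}/4$ for large $N$. We have obtained the exact decomposition

$$\sigma_l^2\Sigma_{\alpha_l}=S_l+\sum_{\nu,k}x_{l,\nu}\,\tilde u_{\nu,k}\otimes\tilde u_{\nu,k}.\tag{12}$$

Let $G_l$ be a centred Gaussian process with covariance $S_l$. It has a continuous version, because $S_l\preceq\sigma_l^2\Sigma_{\alpha_l}$. Let $(\xi_\nu,\zeta_\nu)$ be given by Lemma 4 with $K=K_j$, these pairs being independent of one another and of $G_l$. Define on $[0,1]$

$$X_l=G_l+\sum_{\nu,k}\sqrt{x_{l,\nu}}\;\xi_{\nu,k}\,\tilde u_{\nu,k}.$$

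The sum is finite, and $X_l$ is centred Gaussian if $\theta=0$.

*Step 3: local scaling.* Consider a window $[s-h,s+h]\cap[0,1]$. If $8\Lambda_jh\le K_j$, the indices $k$ for which $\tilde u_{\nu,k}$ is not constant on the window lie in an interval of length $4\Lambda_jh+K_j/4\le3K_j/4$. By Lemma 4, the corresponding $\xi_{\nu,k}$ are independent and standard normal.

For all the other $j$, replace $\xi_\nu$ by $\zeta_\nu$, and call the resulting process $X_l'$. By (12), the increments of $X'_l$ on the window have exactly the law of those of $\sigma_lB_{\alpha_l}$.

The replaced levels satisfy $\Lambda_j^{1-\kappa}>A_1/(8h)$. Also $\sum_k|\tilde u_{\nu,k}(y)|\le C\Lambda_j^{-b}$ for all $y$, and the definition of $\kappa$ means that $b+\kappa\theta=(1-\kappa)(b+\eta)$. Therefore

$$\sup_y\|X_l(y)-X'_l(y)\|_2\le C\sum_{\Lambda_j^{1-\kappa}>A_1/(8h)}\Lambda_j^{-b-\kappa\theta}\le C\,(h/A_1)^{b+\eta},$$

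with $C$ independent of $A_1$. As $h^b\le h^{\alpha_l}$ and $\sigma_l\asymp1$, condition (1) holds with the prescribed $L$ once $A_1$ is large enough.

*Step 4: divergence.* For both values of $l$, the sample of $X_l$ is the same function of the following independent objects: the sample of $G_l$, and the sequences $\sqrt{x_{l,\nu}}\,\xi_\nu$. On the grid, $S_1-S_0=R+R_1-R_0$. By Lemma 3 and (9), the divergence between the samples of $G_1$ and $G_0$ tends to $0$. Lemma 4 now gives

$$\mathrm{KL}(P_1\|P_0)\le o(1)+2\sum_jK_j\delta_j^2\le o(1)+C\delta^2N^\kappa\sum_{j\ge0}2^{-j\kappa}(1+j)^2\le C.\qquad\square$$

It remains to bound the cost of localization when $b<1/2$. This is the usual perturbation by a bump, but A1 has to be checked. As in Benassi *et al.* (2000), we let the exponent depend on the position of the noise.

**Proposition 4** *Let $b<1/2$, $\ell=(N\log^2N)^{-1/(2\eta+1)}$ and $\delta=c_1\ell^\eta$, where $c_1$ is a small enough constant. For large $N$ there are $X_0,X_1\in\mathcal G$ whose multifractional functions differ by $\delta$ at $t$, with $\mathrm{KL}(P_1\|P_0)\le1$.*

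*Proof of Proposition 4*

In this proof $C$ does not depend on $c_1\le1$. Let $\psi$ be smooth and supported in $[-1/2,1/2]$, with $\psi(0)=1$. Put

$$\Psi_{x,s}(u)=\psi((u-x)/s)-\psi(-x/s).$$

Let $W$ be a white noise on $\mathbb R\times(0,\infty)$. By scaling, $\iint\Psi_{x,s}(u)s^{\beta-1}W(dx,ds)$ has the law of $c_\beta B_\beta(u)$ as a process in $u$, with $c_\beta\asymp1$ for $\beta\in[a,b]$. Let $\vartheta(x)=\delta(1-|x-t|/\ell)_+$ and

$$X_1(u)=\iint\Psi_{x,s}(u)\,s^{b-1}(s/\ell)^{-\vartheta(x)}\,W(dx,ds).$$

Define $X_0$ in the same way with $\vartheta=0$, so that $X_0$ has the law of $c_bB_b$.

*Local scaling.* Fix $\tau\in[0,1]$ and $h\in(0,1]$, and put $\beta=b-\vartheta(\tau)$ and $z=h/\ell$. Substituting $x=\tau+hy$ and $s=hr$ gives, for another white noise $W'$,

$$Y(u):=\frac{X_1(\tau+hu)-X_1(\tau)}{\ell^{\vartheta(\tau)}h^\beta}=\iint\Psi_{y,r}(u)\,r^{\beta-1}\,m(y,r)\,W'(dy,dr),$$

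where $m(y,r)=(zr)^{\vartheta(\tau)-\vartheta(\tau+hy)}$. For $|u|\le1$ only the region $|y|\le1+r$ contributes, and there

$$|\log m|\le\delta\min(1,z(1+r))\,|\log(zr)|.$$

We use this in two ways. First, $\min(1,z)(1+|\log z|)\le Cz^\eta$ and $\delta z^\eta=c_1h^\eta$, so $|\log m|\le Cc_1h^\eta(1+r)(1+|\log r|)$. Second, $|\log m|\le2+2\delta|\log r|$. Indeed $\delta\log z\le\delta\log(1/\ell)\le1$ if $z\ge1$, while $\min(1,z(1+r))\log(1/z)\le1+\log(1+r)$ if $z<1$. Together these give

$$|m-1|\le|m^2-1|\le Cc_1h^\eta\,(1+r)(1+|\log r|)\max(r,1/r)^{4\delta}.\tag{13}$$

Let $Y'$ be obtained from $Y$ by replacing $m$ by $1$ for $r\le1$. Since $\int\Psi_{y,r}(u)^2dy\le Cr$, (13) gives $\|Y(u)-Y'(u)\|_2\le Cc_1h^\eta$. For $r>1$ we have $\|\Psi_{y,r}\|_{C^2}\le C/r$. So the covariance of $Y'$ is $c_\beta^2\Sigma_\beta+R$, with

$$\|R\|_*\le Cc_1h^\eta\int_1^\infty r^{2b-2+4\delta}(1+\log r)\,dr\le Cc_1h^\eta ,$$

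because $b<1/2$. By assertion 3 of Lemma 3, $X_1$ satisfies (1) for small $c_1$, with $\alpha=b-\vartheta$ and $\sigma(\tau)=c_\beta\ell^{\vartheta(\tau)}$. Being Gaussian, it then has a continuous version.

*Divergence.* Let $S_0,S_1$ be the covariance matrices on the grid. Let $u_{x,s}\in\mathbb R^N$ be $S_0^{-1/2}$ applied to the restriction of $s^{b-1}\Psi_{x,s}$ to the grid, and let $E(x,s)=(s/\ell)^{-2\vartheta(x)}-1$. With $\omega=(x,s)$,

$$\int u_\omega u_\omega^T\,d\omega=\mathrm{Id},\qquad H:=S_0^{-1/2}(S_1-S_0)S_0^{-1/2}=\int E(\omega)\,u_\omega u_\omega^T\,d\omega .$$

Using $2E(\omega)E(\omega')\le E(\omega)^2+E(\omega')^2$, we get

$$\|H\|_{HS}^2=\iint E(\omega)E(\omega')\langle u_\omega,u_{\omega'}\rangle^2\,d\omega\,d\omega'\le\int E(\omega)^2|u_\omega|^2\,d\omega .$$

The function $E$ vanishes unless $|x-t|\le\ell$, and

$$|E|\le C\delta\log N\,(1+|\log Ns|)\max(1,(Ns)^{-2\delta}).$$

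For $s\ge1/N$, inequality (10) gives $|u_{x,s}|^2\le Cs^{-2}$.

For $s<1/N$, the function $\psi((\cdot-x)/s)$ vanishes on $\mathbb Z/N$ unless $x$ is within $s/2$ of some $p/N$. Such $x$ have measure at most $CN\ell s$ in $[t-\ell,t+\ell]$. For them, the function agrees on $\mathbb Z/N$ with a bounded multiple of $\psi(N\cdot-p)$, so (10) gives $|u_{x,s}|^2\le Cs^{2b-2}N^{2b}$.

Integrating over the two ranges of $s$ yields $\|H\|_{HS}^2\le C\delta^2N\ell\log^2N=Cc_1^2$. For small $c_1$, (9) concludes the proof. $\square$

*Proof of Theorem 2*

The upper bounds follow from Theorem 1, since $\kappa_{\mathcal C}$ is nonincreasing and $\alpha(t)\le b$. The lower bounds follow from (8). We use Proposition 3 with $\theta=1/2$ for assertion 1, Proposition 3 with $\theta=0$ for assertion 2, and Proposition 4 for assertion 3. $\square$
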